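# Exact Worst-Case Rates of the GTD Policy Evaluation Algorithm: Markov Data Change the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient temporal difference (GTD) algorithm evaluates a policy by minimizing $J$, the squared norm of the expected TD update. For its projected and averaged version, the known bound on $J$ that is free of condition numbers is $O(T^{-1/2})$. This bound is the same for i.i.d. and Markov data, apart from a coefficient given by the mixing time. We show that the algorithm itself behaves differently. (1) With the best step sizes, its worst-case error is $\Theta(T^{-2/3})$ on i.i.d. data, $\Theta(T^{-4/7})$ on an on-policy trajectory, and $\Theta(T^{-1/2})$ on an off-policy trajectory. (2) The lower bounds cover all non-increasing step sizes in $(0,1]$, including two-time-scale schedules with a faster auxiliary variable. The Markov examples have two states and mix exactly in two steps. (3) On an on-policy trajectory, the squared value error is $\Theta(T^{-2/7})$ for GTD but $O(T^{-1/2})$ for GTD2. (4) Replaying a stored trajectory recovers the exponent $2/3$ with no additional samples or updates.

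## 1 Introduction

Policy evaluation is the task of estimating the long-term reward of a fixed policy from observed transitions. With a large state space, the estimate is usually a linear combination of features. The GTD and GTD2 algorithms [19, 20] fit this combination at linear cost per step, and they remain stable when the data come from another policy.

Liu et al. [12] analyzed both algorithms on i.i.d. data by viewing them as saddle point methods. Wang, Chen, Liu, Ma and Liu [21] extended the analysis to a Markov trajectory. With constant step size $\alpha$ and mixing time $\tau$, their bound on the primal-dual gap, and hence on the GTD objective, has the order

$$\frac1{\alpha T}+\alpha\tau. \tag{1}$$

This bound involves no condition number. It suggests that dependence in the data affects only a coefficient, and that $\alpha\asymp T^{-1/2}$ is always the right choice.

These conclusions rest on an upper bound. Does GTD really converge at the same order on a trajectory as on independent transitions? Does it matter whether the trajectory is on-policy? Can decorrelating the data gain more than a factor depending on $\tau$?

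We answer these questions by finding the exact worst-case error. The difficulty is that the iterates fluctuate with variance of order $\alpha$, which already accounts for (1). A better bound must use cancellation in the average, and the projection interferes with this cancellation. We subtract an auxiliary linear process that carries the fluctuations, and then bound the total displacement caused by the projection. For the lower bounds, we construct problems on which noise moves GTD away from the solution along a weakly identified direction.

Our findings are as follows.

1. The second term of (1) can be replaced by $(\alpha\tau)^p$, where $p=2$ for i.i.d. data, $p=4/3$ for an on-policy trajectory, and $p=1$ in general. All three powers of $\alpha$ are exact.
2. Optimizing the step size gives the table below. Neither decreasing step sizes nor a faster auxiliary step can improve it.
3. GTD2 is polynomially faster than GTD in worst-case on-policy value error, and experience replay improves the exponent of GTD.

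| Data (fixed $\tau$) | Best $\alpha$ | $\mathbb EJ$ from [12, 21] | Exact $\mathbb EJ$ | Exact squared value error (on-policy) |
|---|---|---|---|---|
| i.i.d. | $T^{-1/3}$ | $O(T^{-1/2})$ | $\Theta(T^{-2/3})$ | $\Theta(T^{-1/3})$ |
| On-policy trajectory | $T^{-3/7}$ | $O(T^{-1/2})$ | $\Theta(T^{-4/7})$ | $\Theta(T^{-2/7})$ |
| Off-policy trajectory | $T^{-1/2}$ | $O(T^{-1/2})$ | $\Theta(T^{-1/2})$ | not applicable |

## 2 Preliminaries

### 2.1 Gradient-based TD algorithms

A sample $\xi_t$ consists of a state $s_t$, an action, a reward $r_t$ and a next state $s_t'$. On a trajectory, $s_{t+1}=s_t'$. Let $\Pi$ be the stationary law of a sample and $\pi$ the law of its state. Let $\phi$ be the feature map, $\gamma\in(0,1)$ the discount factor, and $\rho_t$ the importance weight. Put

$$\hat A_t=\rho_t\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_t')\big)^\top,\qquad \hat b_t=\rho_tr_t\phi(s_t),$$

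and write $A,b$ for their means under $\Pi$. The objective of GTD is

$$J(x)=\|b-Ax\|^2 .$$

We study the algorithm of [12, 21], allowing a separate step size for the auxiliary variable $y$.

**Algorithm 1.** Start from $x_1\in\mathcal X_x$ and $y_1\in\mathcal X_y$. For $t=1,\dots,T$, set

$$y_{t+1}=\mathcal P_{\mathcal X_y}\big(y_t+\beta_t(\hat b_t-\hat A_tx_t-\hat M_ty_t)\big),\qquad x_{t+1}=\mathcal P_{\mathcal X_x}\big(x_t+\alpha_t\hat A_t^\top y_t\big).$$

Output $\tilde x_T=S^{-1}\sum_t\alpha_tx_t$, where $S=\sum_t\alpha_t$.

Here $\mathcal P$ is Euclidean projection. GTD uses $\hat M_t=I$, and GTD2 uses $\hat M_t=\phi(s_t)\phi(s_t)^\top$. In [12, 21], $\beta_t=\alpha_t$.

The data are *on-policy* if $\rho\equiv1$ and both $s$ and $s'$ have law $\pi$ under $\Pi$. Write $\|v\|_\pi^2=\mathbb E_\pi(\phi(s)^\top v)^2$. If $Ax^*=b$, then $\|\tilde x_T-x^*\|_\pi^2$ is the squared value error relative to the TD solution. For on-policy data, expanding the square gives the standard identity

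$$\mathbb E_\Pi\big((\phi(s)-\gamma\phi(s'))^\top v\big)^2+(1-\gamma^2)\|v\|_\pi^2=2v^\top Av. \tag{2}$$

### 2.2 Related work

The closest results are the upper bounds of [12, 21]. Later work on saddle point problems with Markov noise obtains the optimal stochastic term $\sqrt{\tau/T}$, up to logarithms, for the general problem class [18].

Two-time-scale analyses give GTD rates as fast as $1/T$ on a fixed nonsingular problem [4, 6, 8]. Their constants grow as the problem approaches singularity, so they do not determine the uniform rates studied here. Na and Lee [13] treat singular problems by regularizing the algorithm. Rates free of condition numbers are known for least squares [2] and for TD(0) [3, 9, 11], and [10] studies when such rates are possible for linear recursions with i.i.d. noise.

Raj et al. [17] obtain rates of about $1/T$, free of the strong convexity constant of the objective, for gradient TD methods with other step-size rules. Our exponents therefore describe the classical algorithm and are not statistical limits. Theorem 2 shows that some departure from the classical schedules is necessary to reach $1/T$.

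Markov noise is known to bias constant-step recursions [7, 14]. For a fixed stable linear system, the bias is proportional to the step size [7]. Data dropping and replay are studied for least squares in [14]. Our Markov lower bounds use this bias, and determine how far poor conditioning can amplify it. To our knowledge, the exponents $2/3$ and $4/7$ for GTD and the three lower bounds are new.

## 3 Main Theorems

Theorem 1 gives the upper bounds and Theorem 2 the lower bounds. Complete proofs are in Section 6. All vector norms are Euclidean.

**Assumption 1 (Bounded data).** $\|\phi\|\le L$, $|r_t|\le R_{\max}$ and $0\le\rho_t\le\rho_{\max}$.

**Assumption 2 (Parameter sets).** $\mathcal X_x$ is closed, convex and contained in the centered ball of radius $D$. The set $\mathcal X_y$ is the centered ball of radius $Y\ge\rho_{\max}L(R_{\max}+2LD)$.

**Assumption 3 (Mixing).** Let $\mathcal F_t$ be the history through sample $t$. There is an integer $\tau\ge1$ such that, for every $t\ge0$, the law of $\xi_{t+\tau}$ given $\mathcal F_t$ is almost surely within $L^1$ distance $1/T$ of $\Pi$.

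Thus $\tau$ is the uniform mixing time $\tau(1/T)$ of [21]. It equals $1$ for i.i.d. data and is $O(\log T)$ for a fixed uniformly ergodic chain. In GTD with $\beta_t\le1$, the update of $y$ is a convex combination of points of $\mathcal X_y$, so its projection is never active.

Fix $r_0>0$. Call a point *interior* if the ball of radius $r_0$ around it lies in $\mathcal X_x$. Constants $c,C>0$ may change from line to line. They depend only on $L,R_{\max},\rho_{\max},D,Y,r_0$ and, in bounds on value error, on $\gamma$. In particular, they do not depend on the dimension or on any eigenvalue.

### 3.1 Finite Sample Upper Bounds

**Theorem 1.** *Suppose Assumptions 1–3 hold. Run GTD with $\alpha_t=\beta_t=\alpha\in(0,1]$. For every interior point $x^\circ$,*

$$\mathbb EJ(\tilde x_T)\le C\Big(J(x^\circ)+\frac1{\alpha T}+(\alpha\tau)^p\Big),\qquad p=\begin{cases}2&\text{if }\tau=1,\\ 4/3&\text{if the data are on-policy},\\ 1&\text{in general.}\end{cases}$$

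The matrix $A$ may be singular, and $Ax=b$ need not be solvable.

*Proof sketch.* Averaging the updates bounds $J(\tilde x_T)$ by boundary terms, a noise term, and the average displacement caused by projection. After we subtract the linear response to the noise in $y$, a quadratic Lyapunov function controls this displacement. On a trajectory, $y_t$ is correlated with $\hat A_t$. Tested against a bounded vector $v$, the resulting bias is $O(\alpha\tau)$. In the on-policy case, (2) reduces it to $O(\alpha\tau\|Av\|^{1/2})$, and Young's inequality gives the power $4/3$. ∎

**Corollary 1.** *Suppose also that $\tau\le T/2$ and that $Ax^*=b$ for an interior point $x^*$.*

*(a) GTD with $\alpha=\tau^{-1}(\tau/T)^{1/(p+1)}$ satisfies $\mathbb EJ(\tilde x_T)\le C(\tau/T)^{p/(p+1)}$. For on-policy data, it also satisfies $\mathbb E\|\tilde x_T-x^*\|_\pi^2\le C(\tau/T)^{p/(2p+2)}$.*

*(b) For on-policy data, GTD2 with $\alpha_t=\beta_t=(\tau T)^{-1/2}$ satisfies $\mathbb E\|\tilde x_T-x^*\|_\pi^2\le C\sqrt{\tau/T}$.*

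*(c) Store the $T$ samples. Then make $T$ GTD updates with step size $T^{-1/3}$, using independent uniform draws from the stored samples. The output satisfies $\mathbb EJ\le C(T^{-2/3}+\tau/T)$.*

*(d) GTD run on every $\tau$-th sample, with step size $\lfloor T/\tau\rfloor^{-1/3}$, satisfies $\mathbb EJ\le C(\tau/T)^{2/3}$.*

### 3.2 Matching Lower Bounds

Call a deterministic schedule *admissible* if $(\alpha_t)$ and $(\beta_t)$ are non-increasing and $0<\alpha_t\le\beta_t\le1$.

Call a problem *normalized* if it comes from a finite MDP and has the following properties:

- $\gamma=9/10$, $L=R_{\max}=1$, $\rho_{\max}=2$ and $Y=6$;
- $\mathcal X_x$ is the unit ball, and the algorithm starts at $x_1=y_1=0$;
- $A$ is nonsingular, $x^*=A^{-1}b$ has norm at most $1/2$, and $\phi^\top x^*$ is the true value function.

**Theorem 2.** *Consider any one of the following settings: i.i.d. on-policy samples ($p=2$), an on-policy trajectory with $\tau=2$ ($p=4/3$), or a possibly off-policy trajectory with $\tau=2$ ($p=1$). For every $T$ and every admissible schedule, there is a normalized problem in that setting on which GTD satisfies*

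$$\mathbb EJ(\tilde x_T)\ge c\,\mathcal R,\qquad \mathcal R:=\min\Big\{1,\frac1S\Big\}+\Big(\frac ST\Big)^p\ \ge\ T^{-p/(p+1)}.$$

*In the two on-policy settings, the same problem gives $\mathbb E\|\tilde x_T-x^*\|_\pi^2\ge c\sqrt{\mathcal R}$. The constant $c$ is absolute.*

*Proof sketch.* If $S$ is small, GTD has too little time to learn the weight of a small feature. If $S$ is large, almost all the averaging weight lies on steps of size at least $S/(100T)$. On the problems of Section 4, such steps keep one coordinate a constant distance from its correct value on average. ∎

We draw four conclusions from the two theorems.

**Dependence changes the exponent.** For fixed $\tau$ and each constant step size, the worst-case error has the order $\min\{1,1/(\alpha T)\}+\alpha^p$. In our Markov examples, the states themselves are i.i.d. The loss comes entirely from the fact that consecutive transitions share a state.

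**The best step size depends on the data.** The choice $\alpha\asymp T^{-1/2}$ gives worst-case error $\Theta(T^{-1/2})$ in all three settings. It is optimal only for off-policy trajectories, where Theorem 2 shows that the bound of [21] is tight.

**GTD2 is polynomially faster than GTD.** On an on-policy trajectory, their squared value errors are $O(T^{-1/2})$ and $\Theta(T^{-2/7})$, respectively. This is a worst-case counterpart of the empirical comparison in [20].

**Decorrelation improves the order of convergence.** Even at $\tau=2$, replay improves $T^{-1/2}$ or $T^{-4/7}$ to $T^{-2/3}$. So does discarding every second transition. Discarding a sample amounts to using step size zero, so the monotonicity assumed in [21] has a polynomial cost.

## 4 Examples

In place of simulations, we describe the problems behind Theorem 2. Put $a=S/(100T)$. The number $f$ is a small absolute constant and $K$ is a large one.

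Examples A and B use the same chain. The states and actions are $\pm1$, the chosen action becomes the next state, and the behavior policy is uniform. With a uniform initial state, $s_1,s_2,\dots$ are independent uniform signs. Hence Assumption 3 holds with $\tau=2$ and zero error.

**Example A (on-policy trajectory).** Let

$$\phi(s)=f(1,\kappa s),\qquad r_t=fs_{t+1}/200,\qquad \kappa=fa^{1/3}.$$

Then $A=f^2\operatorname{diag}(1/10,\kappa^2)$ and $b=0$.

**Example B (off-policy trajectory).** Let

$$\sigma=f\sqrt a,\qquad \nu=\tfrac56-\tfrac43\sigma,\qquad m=4\nu/\gamma-3\in(0,\tfrac{19}{27}).$$

The target policy chooses $+1$ with probability $(1+m)/2$, so $\rho_t=1+ms_{t+1}$. Take $\phi(s)=f(3+s)/4$ and $r_t=(s_{t+1}-m)/2$. Direct calculation gives

$$\hat b_t=\tfrac12(1-m^2)\phi(s_t)s_{t+1},\qquad \mathbb E[\hat A_t\mid s_t]=f^2(\sigma+k_0s_t),\qquad k_0=\tfrac38-\tfrac\nu4\ge\tfrac16. \tag{3}$$

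Thus $A=f^2\sigma$ and $b=0$.

In both examples, the true value function is zero and GTD starts at the solution. When $Sa^p$ is large, the last coordinate of its output nevertheless has mean at least $1/4$.

**Example C (i.i.d. samples).** A state is a pair $(s,e)$, where $s=\pm1$ and $e$ is a signed standard basis vector of $\mathbb R^n$, with $n=4T^2$. The next state is uniform and independent of the state and action. The action $\eta$ is a uniform sign under both policies. Let

$$\phi(s,e)=\tfrac12(1,\kappa s,e),\qquad r=\eta/2+\kappa s/4,\qquad \kappa=\sqrt a/K.$$

Then $A=\frac14\operatorname{diag}(1/10,\kappa^2,I/n)$ and $x^*=(0,1/2,0)$. The true value is $\kappa s/4=\phi^\top x^*$. Here noise accumulates in the last $n$ coordinates, and the resulting projections keep shrinking the second coordinate toward zero.

## 5 Conclusion

Uniformly over conditioning and dimension, projected and averaged GTD has three different rates, depending on how its data are sampled. We determined each of them up to constants for fixed $\tau$. Our upper bounds hold in expectation and use an interior comparison point. Our Markov lower bounds use $\tau=2$, so they settle the dependence on $T$ and on the step size but not the power of $\tau$. That power, and high-probability versions of the new rates, remain open.

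## 6 Supplementary

Section 6.1 proves Theorem 1 and Corollary 1. Section 6.2 proves Theorem 2. The lemmas are stated where they are needed and proved in Section 6.3.

### 6.1 Proofs of the upper bounds

The first lemma uses the interleaved martingales of [5, 21].

**Lemma 1.** *For $\tau\le t\le T$, let $F_t(\cdot)$ be an $\mathcal F_{t-\tau}$-measurable function with values in a Euclidean space and with $\Pi$-mean zero. Suppose $\sup_\xi\|F_t(\xi)\|\le B_t$. Then, for $k\in\{2,6\}$,*

$$\Big\|\sum_tF_t(\xi_t)\Big\|_{L^k}\le C\Big(\tau\sum_t\|B_t\|_{L^k}^2\Big)^{1/2}+\frac1T\sum_t\|B_t\|_{L^k}.$$

The second lemma uses a Lyapunov function with a cross term, a familiar device for primal-dual dynamics [16]. Fix $\Lambda=\max\{1,2\rho_{\max}L^2\}\ge\|A\|$ and $c_0=\min\{1/(2\Lambda^2),\,r_0/(4\Lambda Y)\}$. For $e=(e^x,e^y)$, define

$$H=\begin{pmatrix}0&-A^\top\\A&I\end{pmatrix},\quad B=\begin{pmatrix}I&c_0A^\top\\c_0A&I\end{pmatrix},\quad Q(e)=e^\top Be,\quad N(e)=\|Ae^x\|^2+\|e^y\|^2.$$

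**Lemma 2.** *We have $\frac12I\preceq B\preceq2I$. If $\alpha$ is below a sufficiently small constant, then for all $e$, $q$ and $k\ge0$,*

$$Q((I-\alpha H)e)\le Q(e)-\tfrac{c_0}2\alpha N(e),\qquad \|(I-\alpha H)^k(0,q)\|\le\frac{C\|q\|}{\sqrt{1+\alpha k}}.$$

#### Proof of Theorem 1

**Reductions and notation.** Put $h=\alpha\tau$ and recall that $S=\alpha T$. Since $J$ is bounded on $\mathcal X_x$, we may assume that $S\ge1$ and that $h$ is below a sufficiently small constant.

We may also assume that

$$S\le4h^{-p}. \tag{4}$$

Otherwise, split the run into consecutive blocks whose lengths $T'$ satisfy $h^{-p}\le\alpha T'\le4h^{-p}$. Apply the result to each block, conditionally on its past, and use the convexity of $J$.

A bar denotes the average over $t=1,\dots,T$. Define

$$u_t=x_t-x^\circ,\qquad \epsilon=b-Ax^\circ,\qquad E_0=\|\epsilon\|^2+1/S,$$

$$\tilde A_t=\hat A_t-A,\qquad \zeta_t=\hat b_t-b-\tilde A_tx_t,\qquad g_t=\tilde A_t^\top y_t.$$

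Let $n_t=(x_t+\alpha\hat A_t^\top y_t-x_{t+1})/\alpha$ be the scaled displacement caused by projection. The updates become

$$u_{t+1}=u_t+\alpha(A^\top y_t+g_t-n_t),\qquad y_{t+1}=y_t+\alpha(\epsilon-Au_t-y_t+\zeta_t). \tag{5}$$

The vector $n_t$ is an outer normal to $\mathcal X_x$ at $x_{t+1}$. Since $x_t\in\mathcal X_x$ and $x^\circ$ is interior,

$$\|n_t\|\le C\|y_t\|,\qquad \langle n_t,u_{t+1}\rangle\ge r_0\|n_t\|. \tag{6}$$

For $t\ge\tau$, put $t^-=t-\tau+1$. The iterates at time $t^-$ are $\mathcal F_{t-\tau}$-measurable, and

$$\|x_t-x_{t^-}\|+\|y_t-y_{t^-}\|\le C\alpha(\tau-1). \tag{7}$$

In an average of terms with bounded expectations, the indices $t<\tau$ contribute $O(\tau/T)$. We repeatedly use $1/T\le\tau/T=h/S\le hE_0$.

Finally, put $\Gamma=\mathbb E_\Pi\tilde A^\top\tilde A$. For on-policy data, (2) gives

$$v^\top\Gamma v\le\mathbb E_\Pi\|\hat Av\|^2\le2L^2\|v\|\,\|Av\|. \tag{8}$$

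**Step 1: the general bound.** When we expand $\|u_{t+1}\|^2+\|y_{t+1}\|^2$, the terms $\pm2\alpha\langle y_t,\hat A_tu_t\rangle$ cancel. Thus

$$\|u_{t+1}\|^2+\|y_{t+1}\|^2\le\|u_t\|^2+\|y_t\|^2-2\alpha\|y_t\|^2+2\alpha\langle y_t,\hat b_t-\hat A_tx^\circ\rangle+C\alpha^2.$$

For $t\ge\tau$, (7) and Assumption 3 bound the expected inner product by $\mathbb E\langle y_t,\epsilon\rangle+C(h+1/T)$. Summing and using Young's inequality gives

$$\mathbb E\,\overline{\|y\|^2}\le C(E_0+h). \tag{9}$$

Averaging the second equation in (5) gives $A\bar u+\bar y=\epsilon+\bar\zeta-(y_{T+1}-y_1)/S$. Replace $x_t$ by $x_{t^-}$ in $\zeta_t$ and apply Lemma 1. This yields $\mathbb E\|\bar\zeta\|^2\le C(\tau/T+h^2)$, so

$$\mathbb E\|A\bar u+\bar y\|^2\le C(E_0+h^2). \tag{10}$$

Since $J(\tilde x_T)\le2\|\epsilon\|^2+2\|A\bar u\|^2$, (9) and (10) prove the case $p=1$. From now on, either $\tau=1$ and $p=2$, or the data are on-policy and $p=4/3$.

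**Step 2: reduction to the projection term.** We have $\|A\bar u\|^2\le\|A\bar u+\bar y\|^2-2\langle A^\top\bar y,\bar u\rangle$. By (5), $A^\top\bar y=(u_{T+1}-u_1)/S-\bar g+\bar n$. Hence

$$\mathbb E\|A\bar u\|^2\le C(E_0+h^2)+2\mathbb E\langle\bar g,\bar u\rangle+C\,\mathbb E\,\overline{\|n\|}. \tag{11}$$

Split $g_t=\tilde A_t^\top y_{t^-}+\tilde A_t^\top(y_t-y_{t^-})$. By Lemma 1 and (9), the average of the first part has expected norm at most

$$C\sqrt{(h/S)(E_0+h)}+C/T\le C(E_0+h^2).$$

The second part vanishes if $\tau=1$. In the on-policy case, (7), Cauchy–Schwarz and (8) bound its contribution to $\langle\bar g,\bar u\rangle$ by

$$Ch\Big(\frac1T\sum_{t\ge\tau}\|\tilde A_t\bar u\|^2\Big)^{1/2}\le Ch\|A\bar u\|^{1/2}+Ch\Big\|\frac1T\sum_{t\ge\tau}(\tilde A_t^\top\tilde A_t-\Gamma)\Big\|_F^{1/2}.$$

Since $\hat A_t$ has rank at most one, the Frobenius norms of $\hat A_t$ and $A$ are bounded by a constant. By Lemma 1, the last term therefore has mean at most $Ch(\tau/T)^{1/4}\le ChE_0^{1/4}$. Young's inequality gives

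$$hE_0^{1/4}\le E_0+h^{4/3},\qquad Ch\|A\bar u\|^{1/2}\le\tfrac14\|A\bar u\|^2+C'h^{4/3}.$$

Substituting into (11), we obtain

$$\mathbb E\|A\bar u\|^2\le C\big(E_0+h^p+\mathbb E\,\overline{\|n\|}\big). \tag{12}$$

**Step 3: removing the fluctuations.** In the spirit of the expansions in [1, 2], define

$$w_1=0,\qquad w_{t+1}=(I-\alpha H)w_t+\alpha(0,\zeta_t).$$

Then $w_t=\alpha\sum_{j<t}(I-\alpha H)^{t-1-j}(0,\zeta_j)$. Replace $x_j$ by $x_{j^-}$ in $\zeta_j$. Lemmas 1 and 2, together with (7), give

$$\|w_t\|_{L^6}\le C\Big(\sqrt{h\log(2+S)}+\big(\alpha(\tau-1)+1/T\big)\sqrt S+h\Big)\le Ch^{1/3}. \tag{13}$$

The last inequality uses (4). The term $\alpha(\tau-1)\sqrt S$ is zero when $p=2$, and is at most $2h^{1/3}$ when $p=4/3$.

The remainder $e_t=(u_t,y_t)-w_t$ satisfies $\|e_t\|_{L^6}\le C$ and

$$e_{t+1}=(I-\alpha H)e_t+\alpha(g_t,\epsilon)-\alpha(n_t,0). \tag{14}$$

**Step 4: bounding the projection term.** By the convexity of $Q$,

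$$Q(e_{t+1})\le Q\big(e_{t+1}+\alpha(n_t,0)\big)-2\alpha\langle n_t,(Be_{t+1})^x\rangle.$$

Here $(Be_{t+1})^x=u_{t+1}+c_0A^\top y_{t+1}-(Bw_{t+1})^x$. By (6) and the choice of $c_0$,

$$\langle n_t,(Be_{t+1})^x\rangle\ge\|n_t\|\big(\tfrac34r_0-2\|w_{t+1}\|\big)\ge\tfrac12r_0\|n_t\|-C\|w_{t+1}\|^6.$$

For the last inequality, consider separately whether $\|w_{t+1}\|\le r_0/8$, and use $\|n_t\|\le C$.

Write $(v_t,v_t')=B(I-\alpha H)e_t$. The definitions give $\|Av_t\|+\|v_t'\|\le CN(e_t)^{1/2}$. Expanding $Q$ and using (14), Lemma 2 and Young's inequality, we get

$$Q\big(e_{t+1}+\alpha(n_t,0)\big)\le Q(e_t)-\tfrac{c_0}4\alpha N(e_t)+2\alpha\langle g_t,v_t\rangle+C\alpha\|\epsilon\|^2+C\alpha^2\|y_t\|^2.$$

Combine the last three displays, sum over $t$, and divide by $S$. By (9) and (13),

$$\tfrac{c_0}4\,\mathbb E\,\overline{N(e)}+r_0\,\mathbb E\,\overline{\|n\|}\le C(E_0+h^2)+2\,\mathbb E\,\overline{\langle g,v\rangle}. \tag{15}$$

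For $t\ge\tau$, decompose

$$\langle g_t,v_t\rangle=\underbrace{\langle y_{t^-},\tilde A_tv_{t^-}\rangle}_{(a)}+\underbrace{\langle y_t-y_{t^-},\tilde A_tv_{t^-}\rangle}_{(b)}+\underbrace{\langle y_t,\tilde A_t(v_t-v_{t^-})\rangle}_{(c)}.$$

Term (a) has mean at most $C/T$ by Assumption 3. Terms (b) and (c) vanish if $\tau=1$, so suppose that the data are on-policy.

For term (b), use (7), condition on $\mathcal F_{t-\tau}$, and apply (8). Young's inequality and $\mathbb E\|v_{t^-}\|^{2/3}\le C$ then give

$$\mathbb E(b)\le Ch\,\mathbb E\big(\|v_{t^-}\|\,\|Av_{t^-}\|\big)^{1/2}+\frac CT\le\frac{c_0}{16}\mathbb EN(e_{t^-})+Ch^{4/3}+\frac CT.$$

For term (c), (14) and $\|He\|\le CN(e)^{1/2}$ give

$$\|v_t-v_{t^-}\|\le C\alpha\sum_{j=t^-}^{t-1}\big(N(e_j)^{1/2}+\|y_j\|+\|\epsilon\|\big).$$

The average of (c) is therefore at most $Ch\big(\overline{N(e)}+\overline{\|y\|^2}+\|\epsilon\|^2\big)$.

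For small $h$, the left side of (15) absorbs both contributions involving $N$. Using (9) once more gives $\mathbb E\,\overline{\|n\|}\le C(E_0+h^p)$. With (12), this proves the theorem. ∎

#### Proof of Corollary 1

Write $u=\tilde x_T-x^*$.

(a) Apply Theorem 1 with $x^\circ=x^*$. For on-policy data, (2) gives $\|u\|_\pi^2\le C\|Au\|=C\sqrt{J(\tilde x_T)}$, and Jensen's inequality applies.

(b) The saddle function of GTD2 is $\mathcal L(x,y)=\langle b-Ax,y\rangle-\frac12\|y\|_\pi^2$. Its sample gradients are bounded and Lipschitz, with constants free of the dimension. Let $\tilde y_T$ be the average of the $y_t$. Lemma 1 of [21], with constant step size and mixing tolerance $1/T$, states that

$$\mathbb E\Big[\max_{y\in\mathcal X_y}\mathcal L(\tilde x_T,y)-\min_{x\in\mathcal X_x}\mathcal L(x,\tilde y_T)\Big]\le C\Big(\frac1{\alpha T}+\alpha\tau+\frac\tau T\Big).$$

Since $\mathcal L(x^*,\tilde y_T)\le0$, the gap is at least $\mathcal L(\tilde x_T,-\lambda u)$ for $\lambda=\min\{(1-\gamma^2)/2,\,Y/(2D)\}$. By (2),

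$$\mathcal L(\tilde x_T,-\lambda u)=\lambda u^\top Au-\tfrac12\lambda^2\|u\|_\pi^2\ge\tfrac14\lambda(1-\gamma^2)\|u\|_\pi^2.$$

(c) Given the stored samples, the draws are i.i.d. with means $A_T=\frac1T\sum_t\hat A_t$ and $b_T=\frac1T\sum_t\hat b_t$. By Theorem 1, the output $\tilde x$ satisfies

$$\mathbb E\|b_T-A_T\tilde x\|^2\le C\big(\mathbb E\|b_T-A_Tx^*\|^2+T^{-2/3}\big).$$

Lemma 1 gives $\mathbb E(\|A_T-A\|_F^2+\|b_T-b\|^2)\le C\tau/T$. The claim follows because $\mathcal X_x$ is bounded.

(d) The retained samples satisfy Assumption 3 with mixing time $1$ and horizon $\lfloor T/\tau\rfloor$. Apply Theorem 1 with $p=2$. ∎

### 6.2 Proof of Theorem 2

In this section, $c$, $C$ and the constants in $O(\cdot)$ are absolute. They do not depend on $f$ or $K$, except in the concluding bound of each case. We set $\alpha_0=\alpha_1$ and $x_0=0$.

#### The term $1/S$

Take one state with feature $\kappa$, where $\kappa^2=\min\{1,S^{-1/2}\}$, and with reward $\kappa/20$. This deterministic problem belongs to all three settings. It has $A=\kappa^2/10$ and $x^*=1/2$.

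The updates give $|y_t|\le\frac32A$, and hence $|x_t|\le\frac32A^2S\le\frac14$. Thus $J(\tilde x_T)\ge A^2/16$ and $\|\tilde x_T-x^*\|_\pi^2\ge\kappa^2/16$.

This proves the theorem whenever $Sa^p$ is below any fixed absolute constant. We may therefore assume that $Sa^p\ge K_0$, where $K_0\ge1$ is chosen after $f$ and $K$. Then $Sa\ge1$ and $\mathcal R\le Ca^p$. It remains to prove the lower bound $ca^p$ for $J$, and $ca^{p/2}$ for the on-policy value error.

#### Three lemmas

Let $T_a$ be the last index with $\alpha_t\ge a$. The later indices have total weight at most $aT=S/100$.

**Lemma 3.** *Let $I\subseteq[1,T_a]$ be an interval of integers, and let $|U_t|\le1$. Then $|\sum_{t\in I}c_t(U_t-U_{t+1})|$ is at most $4$ for $c_t=\alpha_t$ or $\alpha_t^2/\beta_t$. It is at most $4/a$ for $c_t=1/\beta_t$, $\alpha_t/\beta_t$ or $\alpha_t/\beta_t^2$.*

**Lemma 4.** *Let $Z_1=0$ and $Z_{t+1}=(1-\beta_t)Z_t+\beta_tI_t$. Suppose $I_t$ is the sum of two martingale difference sequences bounded by $C$ and a term bounded by $C(\sigma+\alpha_{t-1})$. The two filtrations may differ. Then*

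$$\sum_{t\le T_a}\frac{\alpha_t}{\beta_t}\mathbb E|Z_t|\le CS\Big(\frac1{\sqrt a}+\frac\sigma a\Big).$$

In Examples A and B, put $\mathcal G_t=\sigma(s_1,\dots,s_t)$, so that $(x_t,y_t)$ is $\mathcal G_t$-measurable. Let $X_t$, $\tilde X$ and $\Delta_t$ be the last coordinates of $x_t$, $\tilde x_T$ and $\hat A_t^\top y_t$.

**Lemma 5.** *Let $0<\lambda\le f$ and $\lambda aS\ge1/f$. Suppose that the following hold for $2\le t\le T_a$.*

1. *$|\Delta_t|\le C\lambda$ and $\|x_t-x_{t-1}\|\le Cf\alpha_{t-1}$.*
2. *The projection at step $t$ does not increase $(1/2-X)_+$.*
3. *$\mathbb E[\Delta_t\mid\mathcal G_{t-1}]\ge\lambda\big(c\beta_{t-1}-\mathbb E[R_t\mid\mathcal G_{t-1}]\big)$, where $R_t\ge0$ and $\sum_{t\le T_a}(\alpha_t/\beta_t)\mathbb ER_t\le CfS$.*

*If $f$ is sufficiently small in terms of $c$ and $C$, then $\mathbb E\tilde X\ge1/4$.*

#### Off-policy trajectory

Use Example B with $\lambda=f^3$. We have $|\hat A_t|\le2f^2$ and $|y_t|\le Cf$, so condition 1 holds. Condition 2 holds for projection onto $[-1,1]$.

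By (3) and $1-m^2\ge1/2$,

$$\mathbb E[s_ty_t\mid\mathcal G_{t-1}]=\beta_{t-1}\mathbb E[s_t(\hat b_{t-1}-\hat A_{t-1}x_{t-1})\mid\mathcal G_{t-1}]\ge\beta_{t-1}(f/8-2f^2).$$

Also $\mathbb E[\Delta_t\mid\mathcal G_t]=f^2(\sigma+k_0s_t)y_t$. This gives the drift inequality in condition 3 with $R_t=\sigma|y_t|/f$.

The process $y_t/f$ has the form in Lemma 4, with input

$$\frac{\hat b_t-(\hat A_t-\mathbb E[\hat A_t\mid\mathcal G_t])x_t}{f}-fk_0s_tx_{t-1}+O(\sigma+\alpha_{t-1}).$$

The first two terms are martingale differences. Therefore

$$\sum_{t\le T_a}\frac{\alpha_t}{\beta_t}\mathbb ER_t\le CS\Big(\frac\sigma{\sqrt a}+\frac{\sigma^2}a\Big)\le CfS.$$

For $K_0\ge f^{-4}$, Lemma 5 applies and gives $\mathbb EJ(\tilde x_T)\ge A^2/16\ge ca$.

#### On-policy trajectory

Use Example A with $f\le1/400$ and $\lambda=\kappa f^4$. Write $x_t=(W_t,X_t)$ and $y_t=f^2(v_t/10,\kappa z_t)$. The TD error is $f\delta_t$, where

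$$\delta_t=s_{t+1}/200-W_t/10-\kappa(s_t-\gamma s_{t+1})X_t.$$

The auxiliary updates are

$$v_{t+1}=(1-\beta_t)v_t+10\beta_t\delta_t,\qquad z_{t+1}=(1-\beta_t)z_t+\beta_ts_t\delta_t.$$

Put $\ell=f^4/100$. Before projection, $W_t$ changes by $\alpha_t\ell(v_t+10\kappa^2s_tz_t)$. The coordinate $X_t$ changes by $\alpha_t\Delta_t$, where

$$\Delta_t=\lambda(s_t-\gamma s_{t+1})(v_t/10+\kappa^2s_tz_t).$$

We have $|10\delta_t+W_t|\le0.1$. Hence $|v_t|\le1.1$ and $|z_t|\le0.11$, and condition 1 follows.

For condition 2, we first show that $|W_t|\le1/2$ on every path. Put $P_t=(v_t+0.1)_+\le1.2$. Projection scales toward zero, so $W_{t+1}\le(W_t)_++\alpha_t\ell P_t$. There are two cases.

- If $W_t\ge0.2$, then $P_{t+1}\le(1-\beta_t)P_t$. Since $\alpha_t\le\beta_t$, the quantity $W_t+\ell P_t$ does not increase.
- If $W_t<0.2$, then $W_{t+1}+\ell P_{t+1}\le0.2+2.4\ell\le1/2$.

By induction, $W_t\le1/2$. The lower bound is symmetric.

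An active projection ends on the unit sphere, so it ends with $|X_{t+1}|\ge\sqrt3/2$. If $X_{t+1}>0$, then $(1/2-X_{t+1})_+=0$. If $X_{t+1}<0$, the projection has increased this coordinate. This proves condition 2.

For condition 3, we compute $\mathbb E[\Delta_t\mid\mathcal G_t]=\lambda(s_tv_t/10+\kappa^2z_t)$ and

$$\mathbb E[s_tv_t/10\mid\mathcal G_{t-1}]=\beta_{t-1}\big(1/200+\gamma\kappa X_{t-1}\big)\ge\beta_{t-1}/400.$$

We may thus take $R_t=\kappa^2|z_t|$. The input of $z_t$ is

$$s_ts_{t+1}/200-s_tW_{t-1}/10+O(\kappa+\alpha_{t-1}).$$

Lemma 4, with $\sigma=\kappa=fa^{1/3}$, gives

$$\sum_{t\le T_a}\frac{\alpha_t}{\beta_t}\mathbb ER_t\le CS\Big(\frac{\kappa^2}{\sqrt a}+\frac{\kappa^3}a\Big)\le CfS.$$

Finally, $\lambda aS=f^5a^{4/3}S\ge1/f$ if $K_0\ge f^{-6}$. Lemma 5 yields

$$\mathbb EJ(\tilde x_T)\ge f^4\kappa^4/16\ge ca^{4/3},\qquad \mathbb E\|\tilde x_T-x^*\|_\pi^2\ge f^2\kappa^2/16\ge ca^{2/3}.$$

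#### Independent samples

Use Example C. With probability at least $1/2$, the $2T$ sampled basis vectors have distinct indices. This event is independent of the signs $s_t,s_t',\eta_t$. On it, each sample touches only previously unused coordinates of the last block.

Let $W_t,X_t$ be the first two coordinates of $x_t$, and let $Z_t$ be the squared norm of its last block. Let $v_t,z_t$ be the first two coordinates of $y_t$. Put

$$\omega_t=v_t+\kappa s_tz_t,\qquad \Delta_t=\tfrac\kappa4(s_t-\gamma s_t')\omega_t,$$

$$\delta_t=\tfrac12\eta_t+\tfrac\kappa4s_t-\tfrac1{20}W_t-\tfrac\kappa2(s_t-\gamma s_t')X_t.$$

On the event above, GTD follows the closed recursion

$$\begin{aligned}
v_{t+1}&=(1-\beta_t)v_t+\beta_t\delta_t/2,& z_{t+1}&=(1-\beta_t)z_t+\beta_t\kappa s_t\delta_t/2,\\
W_{t+1}&=\chi_t(W_t+\alpha_t\omega_t/40),& X_{t+1}&=\chi_t(X_t+\alpha_t\Delta_t),\\
Z_{t+1}&=\chi_t^2\big(Z_t+(1+\gamma^2)\alpha_t^2\omega_t^2/16\big).
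\end{aligned} \tag{16}$$

Here $\chi_t$ is the largest number in $(0,1]$ for which $W_{t+1}^2+X_{t+1}^2+Z_{t+1}\le1$. We analyze (16), which depends only on the signs. It satisfies $|v_t|\le C$ and $|z_t|\le C\kappa$.

Fix $t\le T_a$ with $\sum_{k<t}\alpha_k^2\beta_k\ge K$. Choose a window $I=[t_0,t)$ with $K\le\sum_I\alpha_k^2\beta_k\le K+1$. Then

$$\sum_I\alpha_k^4\le2K,\qquad \sum_I\alpha_k^2\le2K/a,\qquad \sum_I\alpha_k\le2K/a^2. \tag{17}$$

*The projections contract over the window.* Write $v_{k+1}-v_k=\beta_k(\eta_k/4+\vartheta_k)$, where $\vartheta_k=-v_k-W_k/40+O(\kappa)$ does not depend on $\eta_k$. Expanding squares gives

$$\begin{aligned}
\alpha_k(W_{k+1}^2-W_k^2)+\frac{\alpha_k^2}{\beta_k}(v_{k+1}^2-v_k^2)\ \ge\ &\frac{\alpha_k^2\beta_k}{16}-C\alpha_k^2(\omega_k^2+\kappa^2)-C(1-\chi_k^2)\\
&+\frac{\alpha_k^2}2\eta_k(v_k+\beta_k\vartheta_k).
\end{aligned}$$

The two cross terms have combined into $\alpha_k^2W_k(\omega_k-v_k)/20=O(\alpha_k^2\kappa^2)$.

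Sum over $I$. The left side is at most $C$ by Lemma 3. By (17), $\kappa^2\sum_I\alpha_k^2\le2/K$, and the last terms form a martingale with variance $O(K)$. For large $K$, Chebyshev's inequality shows that, with probability at least $1-C/K$,

$$\sum_I\alpha_k^2\omega_k^2+\sum_I(1-\chi_k^2)\ge cK. \tag{18}$$

Let $\chi=\prod_I\chi_k$. The recursion for $Z$ and the bound $Z_t\le1$ give $\chi^2\sum_I\alpha_k^2\omega_k^2\le16$. Also $\chi^2\le\exp(-\sum_I(1-\chi_k^2))$. Thus (18) implies $\chi^2\le C/K$, and so $\mathbb E\chi\le C/\sqrt K$.

*The second coordinate has little time to recover.* The conditional mean of $\Delta_k$ given the past is $\kappa^2z_k/4$. The conditional mean of $s_k\delta_k$ is $O(\kappa)$. Substituting $z_k=(z_k-z_{k+1})/\beta_k+\kappa s_k\delta_k/2$, we obtain

$$\alpha_k\Delta_k=\frac{\kappa^2}4\,\frac{\alpha_k}{\beta_k}(z_k-z_{k+1})+\alpha_kM_k+O(\alpha_k\kappa^4),$$

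where $M_k$ is a martingale difference bounded by $C\kappa$. Lemma 3, Doob's inequality and (17) give

$$\mathbb E\max_{j\in I}\Big|\sum_{k=t_0}^j\alpha_k\Delta_k\Big|\le C\Big(\frac{\kappa^3}a+\kappa\sqrt{\frac Ka}+\frac{\kappa^4K}{a^2}\Big)\le\frac C{\sqrt K}.$$

Unrolling (16) gives

$$X_t=\chi X_{t_0}+\sum_{k\in I}\Big(\prod_{j=k}^{t-1}\chi_j\Big)\alpha_k\Delta_k.$$

The products lie in $[0,1]$ and are non-decreasing in $k$. By Abel summation, the sum is at most twice the preceding maximum in absolute value. Hence $\mathbb E|X_t|\le C/\sqrt K\le1/10$ once $K$ is large.

The indices not covered by this argument have total weight at most $2K/a^2+S/100$. This is at most $S/50$ if $K_0\ge200K$. The weighted average $\tilde X$ in (16) therefore has $\mathbb E|\tilde X|\le1/4$, whereas the correct value is $1/2$.

Accounting for the event of distinct indices, the actual algorithm satisfies $\mathbb E(\tilde X-1/2)^2\ge1/32$. Consequently,

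$$\mathbb EJ(\tilde x_T)\ge\kappa^4/512\ge ca^2,\qquad \mathbb E\|\tilde x_T-x^*\|_\pi^2\ge\kappa^2/128\ge ca.$$

This completes the proof of Theorem 2. ∎

### 6.3 Proof of lemmas

**Proof of Lemma 1.** The conditional mean of $F_t(\xi_t)$ given $\mathcal F_{t-\tau}$ has norm at most $B_t/T$. After these means are subtracted, the terms in each residue class modulo $\tau$ are martingale differences. For martingale differences $d_j$ in a Hilbert space and $k\ge2$, the Burkholder inequality (see [15]) and Minkowski's inequality give

$$\Big\|\sum_jd_j\Big\|_{L^k}\le C_k\Big(\sum_j\|d_j\|_{L^k}^2\Big)^{1/2}.$$

Sum over the $\tau$ classes and apply Cauchy–Schwarz. ∎

**Proof of Lemma 2.** The bounds on $B$ follow from $c_0\|A\|\le1/2$. Direct calculation gives

$$\langle Be,He\rangle=\|e^y\|^2-c_0\|A^\top e^y\|^2+c_0\|Ae^x\|^2+c_0\langle Ae^x,e^y\rangle\ge\tfrac{c_0}2N(e).$$

Since $Q(He)\le CN(e)$, the first inequality follows for small $\alpha$.

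A singular value decomposition of $A$ splits $I-\alpha H$ into orthogonal blocks

$$G=\begin{pmatrix}1&\alpha\sigma\\-\alpha\sigma&1-\alpha\end{pmatrix},\qquad 0\le\sigma\le\Lambda.$$

On such a block, $N\ge c\sigma^2Q$. An orbit $(u_k,q_k)$ that starts at a unit vector therefore has $|u_k|\le C\exp(-c\alpha\sigma^2k)$. Moreover,

$$q_k=(1-\alpha)^kq_0-\alpha\sigma\sum_{j<k}(1-\alpha)^{k-1-j}u_j.$$

Splitting the sum at $k/2$ gives

$$|q_k|\le C\exp(-c\alpha k)+C\sigma\exp(-c\alpha\sigma^2k)\le\frac C{\sqrt{1+\alpha k}}.$$

This bounds the second row of $G^k$. Since $G^k$ is a linear combination of $I$ and $G$, its off-diagonal entries are opposite. The second column therefore obeys the same bound. ∎

**Proof of Lemma 3.** Let $I=[i,j]$. Summation by parts bounds the absolute value of the sum by twice

$$c_i+\sum_{t=i+1}^j(c_t-c_{t-1})_+=c_j+\sum_{t=i+1}^j(c_{t-1}-c_t)_+.$$

For the first two choices, $c_j\le\alpha_j$ and $c_{t-1}-c_t\le2(\alpha_{t-1}-\alpha_t)$. The displayed quantity is then at most $2$. For the other three choices, $c_i\le1/\beta_i$ and $c_t-c_{t-1}\le2(1/\beta_t-1/\beta_{t-1})$. It is then at most $2/\beta_j\le2/a$. ∎

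**Proof of Lemma 4.** By linearity, we treat the inputs separately and take $C=1$. All sums run over $t\le T_a$. Note that $\sum\alpha_t/\beta_t\le S/a$.

For a martingale input, $V_t=\mathbb EZ_t^2$ satisfies $V_t\le1$ and $V_{t+1}\le(1-\beta_t)V_t+\beta_t^2$. By Lemma 3 and $Sa\ge1$,

$$\sum\frac{\alpha_t}{\beta_t}V_t\le\sum\frac{\alpha_t}{\beta_t^2}(V_t-V_{t+1})+S\le5S.$$

Cauchy–Schwarz bounds the contribution of this input by $CS/\sqrt a$.

An input bounded by $\sigma$ contributes at most $\sigma S/a$.

For an input bounded by $\alpha_{t-1}$, we have $|Z_t|\le V_t\le1$, where now $V_1=0$ and $V_{t+1}=(1-\beta_t)V_t+\beta_t\alpha_{t-1}$. The same summation gives $\sum(\alpha_t/\beta_t)V_t\le4/a+\sum\alpha_{t-1}\le6S$. ∎

**Proof of Lemma 5.** Put $U_t=(1/2-X_t)_+\in[0,3/2]$. By conditions 1 and 2,

$$U_{t+1}^2\le(U_t-\alpha_t\Delta_t)^2\le U_t^2-2\alpha_tU_{t-1}\Delta_t+Cf\lambda\alpha_t\alpha_{t-1}.$$

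Take expectations and apply condition 3, noting that $U_{t-1}$ is $\mathcal G_{t-1}$-measurable and $\beta_{t-1}\ge\beta_t$. Divide by $\lambda\beta_t$ and sum over $2\le t\le T_a$. Lemma 3 and $\alpha_t\le\beta_t$ give

$$\sum_{t=2}^{T_a}\alpha_t\mathbb EU_{t-1}\le\frac C{\lambda a}+CfS\le CfS.$$

Since $U_t\le U_{t-1}+Cf$, the same bound holds with $U_t$ in place of $U_{t-1}$. The first index has weight at most $1\le fS$, and the indices after $T_a$ have total weight at most $S/100$. Therefore

$$\mathbb E\tilde X\ge\frac12-\frac1S\sum_t\alpha_t\mathbb EU_t\ge\frac12-Cf-\frac3{200}\ge\frac14.\qquad∎$$
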